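# Fusion Diagrams Cannot Cancel a Rigid Configuration: A Proof of the Mean-Curvature Conjecture for SU(2) Spin Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fusion diagrams with loops have been proposed as building blocks for rotation-equivariant neural networks. Up to normalization, their coefficients in the Wigner basis are values of closed SU(2) spin networks. At large spin, such a value is governed by classical configurations of vectors, each contributing an oscillating term. Different configurations can oscillate at the same frequency, so their terms might cancel. In this paper, we prove that on any connected trivalent graph the frequency of an infinitesimally rigid configuration survives when all spins are scaled, whatever the other configurations may be. This proves the conjecture of Garoufalidis and van der Veen that the total mean curvature of a convex polyhedron with triangular faces appears as a frequency of the dual spin network. If no edge cut splits into two parts of equal total spin, rigidity is not needed: the frequencies are exactly those of the classical configurations, and the value decays exponentially if and only if there is no configuration. Both results follow from a no-cancellation theorem for diagonals of a class of rational functions, which we prove using mixed Hodge theory.

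## Introduction

Rotation-equivariant neural networks such as Cormorant [1] and MACE [2] combine their features by Clebsch–Gordan products. Li, Pengmei, Zheng, Thiede, Liu and Kondor [3] organize these products into *fusion diagrams*, which are trivalent graphs with a spin on each edge. Tree diagrams give the Wigner basis of equivariant maps. They observe that a single diagram with loops mixes several basis elements, and they ask which diagrams reach a large part of the space. This makes it important to know which basis elements occur in a given diagram with a non-negligible coefficient.

Each coefficient is the value of a closed diagram, and physicists have studied such values at large spin for decades. For the tetrahedral graph, the Ponzano–Regge formula [4], proved by Roberts [5], shows that the value oscillates at a frequency set by the dihedral angles of a Euclidean tetrahedron. Garoufalidis and van der Veen [6] proved that every diagram has an asymptotic expansion when its spins are scaled. They conjectured that for the dual of a convex polyhedron, the total mean curvature is one of the frequencies [6, Conjecture 1.10]. Costantino and Marché [7] derived leading asymptotics for general graphs under nondegeneracy hypotheses on all classical configurations. As noted in [6], these hypotheses already fail for the regular cube network. Abdesselam [8] proved a general upper bound and ruled out exponential decay for equal spins on prism graphs.

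The difficulty is global. A convex polyhedron usually shares its edge lengths with many non-convex realizations. These may be degenerate or move in families, and they may have the same frequency as the convex one. Stationary phase computes the contribution of the convex realization, but it does not prevent the others from cancelling that contribution to all orders.

We show that this cancellation cannot occur, without analysing the other realizations. The generating series of a diagram is a period of a family of algebraic varieties. Mixed Hodge theory singles out one irreducible piece of the cohomology of this family, and the series must detect that whole piece. A linking number, computed near one rigid configuration, then shows that the piece has nontrivial monodromy at the corresponding frequency.

In summary, we prove a no-cancellation theorem for diagonals (Theorem 1). We apply it to fusion diagrams that have a rigid configuration or no balanced cut (Theorem 2), and we deduce the mean-curvature conjecture (Theorem 3). Complete proofs are in the supplementary material (SM).

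## Background

### Fusion diagrams and their values

Let $\Gamma$ be a connected trivalent graph with edge set $E$, in which no edge joins a vertex to itself. Fix a cyclic order at each vertex and an orientation of each edge. Edge $e$ carries a spin $j_e$, and we write $\gamma_e=2j_e$. We call $\gamma\in\mathbb Z^E$ *strictly admissible* if the three labels at each vertex have even sum and satisfy the strict triangle inequalities.

Place a unit-norm invariant tensor at each vertex and contract along the edges with the standard invariant bilinear forms. The result is the *unitary evaluation* $U(\gamma)$. Its sign convention is fixed in Section 1 of the SM.

An open diagram can be glued along its legs to a Wigner tree with the same external spins. Its coefficient on that tree is the unitary evaluation of the glued graph, up to a sign and factors $\sqrt{2j+1}$. For example, the square diagram in the supplement of [3] yields the triangular prism or $K_{3,3}$, depending on the tree.

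### Growth rates

By [6, Theorem 1.9], there is an asymptotic expansion

$$
U(n\gamma)\sim\sum_{\lambda}\lambda^n u_\lambda(n),\qquad n\to\infty. \tag{1}
$$

The sum runs over finitely many complex numbers of equal modulus. Each $u_\lambda$ is a nonzero formal series in terms $n^\alpha(\log n)^\beta$ of decreasing size. The numbers $\lambda$ are the *growth rates*. The frequencies mentioned above are the arguments of growth rates of modulus one.

### Classical configurations

A *configuration* $p$ assigns a vector $p_h\in\mathbb R^3$ to each half-edge $h$. The two halves of an edge carry opposite vectors, and the three vectors at a vertex sum to zero. Its *lengths* are $\ell_e=|p_h|$ for $h\in e$.

Configurations form a vector space of dimension $|E|+3$. We call a configuration with positive lengths *rigid* if the differential of $p\mapsto\ell\in\mathbb R^E$ is surjective there. This is infinitesimal rigidity: only rotations preserve the lengths to first order. It forces the strict triangle inequalities.

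The cyclic order orients the triangle at each vertex and gives it a unit normal. Let $\theta_e$ be the angle of the rotation, about the vector at the tail of $e$, that takes the normal at the tail to the normal at the head. A configuration with strictly admissible lengths $\gamma$ has a *phase*

$$
\lambda(p)=\pm\exp\Big(\frac i2\sum_e\gamma_e\theta_e\Big),
$$

whose sign is specified by Eq. (5) in the SM.

A *cut* is the set of edges leaving a nonempty proper set of vertices. It is *balanced* if $\sum\pm\gamma_e=0$ over its edges for some choice of signs.

## Methods

Before normalization, the values of $\Gamma$ are the Taylor coefficients of $P(t)^{-2}$, where $P$ has degree at most one in each variable. Formulas of this kind are due to Bargmann [9], Westbury [10], and Freidel and Hnybida [11]. Scaling the spins selects a diagonal of this series, and the growth rates come from the singularities of the diagonal. Our main tool guarantees a singularity using the geometry of $P$ at a single point on the boundary of a zero-free polydisc.

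**Theorem 1 (No cancellation).** *Let $N\ge3$. Let $P\in\mathbb C[t_1,\dots,t_N]$ have degree at most one in each variable, constant term $1$, and no monomial $t_1\cdots t_N$. Let $\gamma\in\mathbb Z^N$ lie in the interior of the cone spanned by the exponents of $P$. Suppose that $t^*\in(\mathbb C^*)^N$ satisfies:*

1. *$P$ has no zero in the polydisc $|t_i|<|t_i^*|$, $i=1,\dots,N$;*
2. *$P(t^*)=0$ and $dP(t^*)\ne0$;*
3. *$t^*$ is an isolated critical point of the monomial $t^\gamma$ on $\{P=0\}$.*

*Then, for every integer $k\ge1$, the series*

$$
D(z)=\sum_{n\ge0}\big([t^{n\gamma}]P^{-k}\big)z^n
$$

*converges for $|z|<|z^*|$ and is singular at $z^*=(t^*)^\gamma$.*

Critical points of this type are the basic objects of analytic combinatorics in several variables [12], where asymptotics are obtained by adding their contributions. Theorem 1 assumes nothing about the other critical points with value $z^*$.

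Duistermaat and van der Kallen [13] used periods to prove nonvanishing of constant terms of powers of Laurent polynomials. Their theorem produces some singularity, whereas we need a prescribed one. The use of Newton polytopes to count logarithmic forms, and the special role of maximally unipotent monodromy, are familiar from toric Hodge theory and mirror symmetry [14].

## Results

### Growth rates of general fusion diagrams

**Theorem 2.** *Let $\gamma$ be a strictly admissible labelling of $\Gamma$, and let $p$ be a configuration with lengths $\gamma$. Assume at least one of the following:*

*(a) $p$ is rigid;*

*(b) $\gamma$ has no balanced cut.*

*Then $\lambda(p)$ and $\overline{\lambda(p)}$ are growth rates of $U(n\gamma)$. In particular, there is a constant $C$ such that $|U(n\gamma)|\ge n^{-C}$ on an infinite set of integers $n$ with bounded gaps.*

*Conversely, for any strictly admissible $\gamma$, every growth rate of modulus one is the phase of a configuration with lengths $\gamma$. If there is no such configuration, $U(n\gamma)$ decays exponentially.*

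The converse is the familiar direction of the semiclassical correspondence (compare [7]), and we include it for completeness. The two directions together determine the growth rates of modulus one whenever $\gamma$ has no balanced cut. This condition excludes only finitely many explicit hyperplanes, and it allows degenerate configurations.

### Convex polyhedra

The *total mean curvature* of a convex polyhedron is $M=\frac12\sum_e\gamma_e\theta_e$, where $\gamma_e$ are its edge lengths and $\theta_e$ its exterior dihedral angles.

**Theorem 3 (Conjecture 1.10 of [6]).** *Consider a convex Euclidean polyhedron with triangular faces, integer edge lengths $\gamma$, and even face perimeters. Let $\Gamma$ be its dual planar graph, evaluated with the sign convention of [6]. Then $e^{iM}$ and $e^{-iM}$ are growth rates of $U(n\gamma)$.*

The assumptions on faces and lengths say exactly that $(\Gamma,\gamma)$ is an admissible spin network.

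### Diagrams with a single spin

The volume conjecture for classical spin networks [8, Conjecture 1] is equivalent to $\limsup_n|U(2n,\dots,2n)|^{1/n}=1$ for every bridgeless trivalent graph.

**Corollary 4.** *The volume conjecture holds for every $\Gamma$ that has a rigid configuration of unit vectors. This includes the duals of all convex polyhedra whose faces are equilateral triangles, such as the dodecahedral graph.*

## Discussion

Theorem 2 gives a finite certificate that a fusion diagram with loops reaches a given Wigner basis element at large spin. One glues the two diagrams, exhibits one configuration with the prescribed lengths, and checks the rank of one matrix. The coefficient is then at least inverse-polynomial for a set of scalings with bounded gaps.

The statement is asymptotic. It does not predict accidental zeros at the small spins used in present architectures. We also do not determine the exponent $C$, because the proof excludes cancellation to all orders but allows leading terms to cancel.

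We do not prove the volume conjecture for all bridgeless graphs. With equal spins, every cut of even size is balanced, and configurations can move in families. Our linking argument needs an isolated critical point. Extending it to families is the natural next problem.

# Supplementary Material

## 1 Overview of Closed Fusion Diagrams

This section rederives known constructions in the form we need. For the generating function, see [7, 9–11]. For planar graphs, the description of its zeros by polyhedra originates in [15] and in later work of Bonzom and Livine, and was proved by Lis [16].

### 1.1 The generating function

Edge $e$ has a tail half-edge $e^-$ and a head half-edge $e^+$. We write $\gamma_h$ for the label of the edge containing $h$, and $h\to h'$ when $h'$ follows $h$ at a vertex. For the half-edges $h,h',h''$ at $v$, put

$$
m_v=\tfrac12(\gamma_h+\gamma_{h'}+\gamma_{h''}),\qquad a_{hh'}=m_v-\gamma_{h''}.
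$$

For $\xi,\eta\in\mathbb C^2$, let $[\xi,\eta]=\xi_0\eta_1-\xi_1\eta_0=\xi^T\epsilon\eta$.

Following [9], realize spin $\gamma_h/2$ on the homogeneous polynomials of degree $\gamma_h$ in $z_h\in\mathbb C^2$, with orthonormal monomials $z^\alpha/\sqrt{\alpha!}$. Define

$$
\langle\Gamma,\gamma\rangle=
\Big\langle\prod_e\frac{[z_{e^+},z_{e^-}]^{\gamma_e}}{\gamma_e!},\ 
\prod_{h\to h'}\frac{[z_h,z_{h'}]^{a_{hh'}}}{a_{hh'}!}\Big\rangle,
$$

and set it to zero unless all $a_{hh'}$ are nonnegative integers. The factor at $v$ has squared norm $\Theta_v=(m_v+1)!/\prod a_{hh'}!$, where the product is over the three pairs at $v$. Thus

$$
U(\gamma)=\langle\Gamma,\gamma\rangle\prod_v\Theta_v^{-1/2}.
$$

Given parameters $s_h$ and $x_e$, define antisymmetric matrices indexed by half-edges, and variables $t_e$, by

$$
A_{hh'}=s_hs_{h'}\quad(h\to h'),\qquad B_{e^-e^+}=x_e^{-1},\qquad t_e=s_{e^-}s_{e^+}x_e.
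$$

All entries not determined by these rules and antisymmetry are zero.

**Lemma 1.1.** *There is a polynomial $P(t)=\sum_C\pm\prod_{e\in C}t_e$, summed over disjoint unions $C$ of cycles and with constant term $1$, such that*

$$
\operatorname{Pf}(A+B)=\pm P(t)\prod_e x_e^{-1},\qquad
\sum_\gamma\langle\Gamma,\gamma\rangle t^\gamma=P(t)^{-2}. \tag{2}
$$

*Proof.* The Pfaffian sums over perfect matchings of the graph $\Gamma^\triangle$ obtained by replacing each vertex with a triangle. The original edges absent from a matching meet each vertex zero or two times. They form a disjoint union of cycles, and each such union arises once. This gives the first formula.

For the second, set $x_e=1$. The series is the inner product of $\exp(-\frac12z^T(B\otimes\epsilon)z)$ and $\exp(\frac12z^T(A\otimes\epsilon)z)$. The Gaussian identity

$$
\big\langle e^{z^TKz/2},e^{z^TLz/2}\big\rangle=\det(1-\bar KL)^{-1/2}
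$$

evaluates it as $\det(1-BA)^{-1}$. Since $B^2=-1$ and $\det B=1$, this equals $\det(A+B)^{-1}$. ∎

The polynomial $P$ has degree at most one in each variable. It does not contain $\prod_{e\in E}t_e$, because $\Gamma$ is trivalent.

### 1.2 Zeros and configurations

Let $\ell\in\mathbb R^E$ satisfy the strict triangle inequalities, and compute $m_v$ and $a_{hh'}$ from $\ell$. Choose the unique $s_h>0$ with $s_h^2s_{h'}^2=a_{hh'}/m_v$, and put $r_e=s_{e^-}s_{e^+}$.

Each vertex block of $A$ is a real antisymmetric $3\times3$ matrix whose three parameters have squares summing to one. Hence $-A^2$ is the orthogonal projection onto $(\ker A)^\perp$, and $\|A\|=1$. Since $P^2=\det(1+B^{-1}A)$,

$$
P(t)\ne0\quad\text{when }|t_e|<r_e\text{ for all }e. \tag{3}
$$

For $\ell=\gamma$, put $R=r^\gamma=\prod_{h\to h'}(a_{hh'}/m_v)^{a_{hh'}/2}$. Stirling's formula gives

$$
U(n\gamma)=\langle\Gamma,n\gamma\rangle R^n b(n),\qquad b(n)\sim b_0+b_1n^{-1}+\cdots,\quad b_0>0. \tag{4}
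$$

Let $p$ be a configuration with lengths $\ell$. Choose spinors $\xi_h\in\mathbb C^2$ with $\xi_h\xi_h^*=\frac12(\ell_h+p_h\cdot\vec\sigma)$, where $\vec\sigma$ denotes the Pauli matrices. At each vertex,

$$
\sum_{h\in v}\xi_h\xi_h^*=m_vI,\qquad
|[\xi_h,\xi_{h'}]|^2=\tfrac12(\ell_h\ell_{h'}-p_h\cdot p_{h'})=m_va_{hh'}.
$$

Normalize the phases so that $[\xi_h,\xi_{h'}]>0$ for $h\to h'$. This fixes the spinors up to one common sign at each vertex, and it gives $[\xi_h,\xi_{h'}]=m_vA_{hh'}$.

The antilinear map $J\xi=(-\bar\xi_1,\bar\xi_0)$ satisfies $J^2=-1$ and $[\xi,\eta]=(J\xi)^*\eta$. It reverses the vector represented by a spinor. We can therefore define unit complex numbers $x_e$, a point $t(p)$, and, when $\ell=\gamma$, the phase by

$$
\xi_{e^+}=-x_eJ\xi_{e^-},\qquad t(p)_e=r_ex_e,\qquad \lambda(p)=\prod_e x_e^{\gamma_e}. \tag{5}
$$

We allow any choice of vertex signs in $t(p)$. The phase is independent of this choice, because the labels at each vertex have even sum.

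**Lemma 1.2.** *Fix $A$ as above.*

*(i) If all $|x_e|=1$, then $\dim\ker(A+B)\le2$.*

*(ii) At any $x$ where the kernel has dimension two, let $\xi_h$ be the rows of a basis of the kernel, and put $\eta=A\xi$. Then*

$$
dP=\kappa\sum_e[\xi_{e^-},\eta_{e^-}]\frac{dt_e}{t_e}\qquad\text{with }\kappa\ne0.
$$

*(iii) The zeros of $P$ on the torus $|t_e|=r_e$ are exactly the points $t(p)$ for configurations with lengths $\ell$. At each of them, $dP$ is a nonzero multiple of $\sum_e\ell_e\,dt_e/t_e$.*

*Proof.* (i) Here $B$ is unitary. A kernel vector $\psi$ therefore satisfies $|A\psi|=|\psi|$, and so $\psi\perp\ker A$. At a vertex, the two linear forms $\psi_h$ and $(A\psi)_h$ are independent on the plane $(\ker A)^\perp$, because no coordinate vector lies in $\ker A$. The equation $A\psi=-B\psi$ carries this pair of values across an edge. By connectedness, $\psi$ is determined by two numbers at any one vertex.

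(ii) Let $G$ be an antisymmetric matrix with kernel basis $\psi,\psi'$. Putting $G$ in normal form shows that $d\operatorname{Pf}(G)$ is a nonzero constant times $\psi^T(dG)\psi'$. For $G=A+B$, the latter is $\sum_e[\xi_{e^-},\xi_{e^+}]\,d(x_e^{-1})$. The kernel equations are

$$
\eta_{e^-}=-x_e^{-1}\xi_{e^+},\qquad \eta_{e^+}=x_e^{-1}\xi_{e^-}. \tag{6}
$$

Substitution gives the formula.

(iii) For the spinors of a configuration,

$$
(A\xi)_h=\frac1{m_v}\sum_{h'\in v}\xi_{h'}\xi_{h'}^*J\xi_h=J\xi_h.
$$

Thus (5) implies (6), and $P(t(p))=0$. Parts (i) and (ii), with $[\xi_h,J\xi_h]=\ell_h$, give the differential.

Conversely, take a zero on the torus and a kernel vector $\psi\ne0$. Since $A^2\psi=-\psi$ and $B\bar B=-1$, the vector $\psi'=-A\bar\psi$ is also in the kernel. The spinors $\xi_h=(\psi_h,\psi_h')$ satisfy $A\xi=J\xi$.

At $v$, the restrictions of $\psi$ and $\psi'$ are orthogonal and have the same squared norm $\nu_v>0$. Hence $\sum_{h\in v}\xi_h\xi_h^*=\nu_vI$, so the represented vectors sum to zero. Moreover, $\xi_h^*\xi_{h'}=-\nu_v(A^2)_{hh'}$. It follows that

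$$
|\xi_h|^2=\nu_v\ell_h/m_v,\qquad [\xi_h,\xi_{h'}]=\nu_vA_{hh'}.
$$

By (6), the two halves of an edge represent opposite vectors. So $\nu_v/m_v$ is independent of $v$, and we rescale $\psi$ to make it $1$. We obtain a configuration with normalized spinors satisfying (5). ∎

## 2 Proof of the No-Cancellation Theorem

We use the hypotheses of Theorem 1 throughout this section. Homology and cohomology have rational coefficients unless indicated otherwise. Put

$$
\mathbb G=(\mathbb C^*)^N,\qquad Z=\{P=0\}\cap\mathbb G,\qquad \mu(t)=t^\gamma,\qquad \Omega=\bigwedge_i\frac{dt_i}{t_i}.
$$

### 2.1 A variety with at most one logarithmic form

All $\gamma_i$ are positive. Split $\mathbb G=\mathbb G_0\times\mathbb C^*$, where $\mathbb G_0$ is the identity component of $\ker\mu$. Its cocharacter lattice is $\gamma^\perp\cap\mathbb Z^N$. Choose a smooth projective toric compactification $X_0$ of $\mathbb G_0$ whose fan contains the rays through

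$$
c_{ij}=\gamma_i\mathbf e_j-\gamma_j\mathbf e_i\qquad(i\ne j).
$$

Let $X=X_0\times\mathbb C^*$. Then $\mu:X\to\mathbb C^*$ is smooth and projective, and its fibres are finite disjoint unions of copies of $X_0$. Let $\bar Z$ be the closure of $Z$ in $X$, and put $X^\circ=X\setminus\bar Z$. A subscript $z$ denotes a fibre of $\mu$.

**Lemma 2.1.** *The form $\omega=\Omega/P^k$ is regular on $X^\circ$. The space of regular $N$-forms on $X^\circ$ with logarithmic poles at infinity has dimension at most one.*

*Proof.* Along the toric divisor of a primitive vector $c\in\mathbb Z^N$, a Laurent polynomial $g$ has order $\operatorname{ord}_c g=\min\langle c,u\rangle$, taken over its exponents $u$. The form $\Omega$ has order $-1$.

If $0\ne c\perp\gamma$, then $\operatorname{ord}_cP\le-1$, because $\gamma$ is interior to the cone of exponents. So $\omega$ has no pole along a boundary divisor of $X$, which proves the first claim.

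A logarithmic top form has at most a simple pole along every divisor of every smooth birational model. It can therefore be written as $g\Omega/P$, where $g$ is a Laurent polynomial with $\operatorname{ord}_cg\ge\operatorname{ord}_cP$ for every $c$. Thus the exponents of $g$ lie in the Newton polytope of $P$, and in particular in $\{0,1\}^N\setminus\{(1,\dots,1)\}$.

Suppose that $g$ has an exponent $u\ne0$. Choose $i,j$ with $u_i=1$ and $u_j=0$. Then $u$ minimizes $\langle c_{ij},\cdot\rangle$ on the unit cube, so $g\Omega/P$ has a pole along the divisor of $c_{ij}$. That divisor meets $X^\circ$, which contradicts regularity. Hence $g$ is constant. ∎

Remove from $\mathbb C^*$ a finite set containing $z^*$, so that all families considered below are topologically locally trivial over the remaining curve $S$. Let $\mathcal H$ be the local system on $S$ with fibres $H^{N-1}(X_z^\circ)$.

For $0<|z|<|z^*|$, put

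$$
\tau_z=\{t:\mu(t)=z,\ |t_i|=\rho|t_i^*|\text{ for all }i\},\qquad
\rho=|z/z^*|^{1/|\gamma|},\quad |\gamma|=\sum_i\gamma_i.
$$

By hypothesis 1, these are compact cycles in $X_z^\circ$. They define a single-valued flat functional $\tau$ on $\mathcal H$ over the part of $S$ inside this disc.

Averaging the Taylor series of $P^{-k}$ over $\tau_z$ keeps exactly the exponents in $\mathbb Z\gamma$. So $D$ converges in the disc, and

$$
D(z)=\text{const}\cdot\int_{\tau_z}\omega_z,\qquad \omega_z=\frac{\omega}{d\log\mu}\bigg|_{X_z^\circ}. \tag{7}
$$

In particular $\tau\ne0$, since $D(0)=1$.

### 2.2 Results from Hodge theory

By a *variation* we mean an admissible graded-polarizable variation of rational mixed Hodge structure on $S$. Variations form an abelian category. After shrinking $S$, the system $\mathcal H$ is a variation [18, 19]. We use the following standard results.

**(H1) Top weight [17].** For a smooth variety of dimension $N$, the Hodge types $(p,q)$ of $H^N$ satisfy $p,q\le N$, and $F^NH^N$ is the space of logarithmic $N$-forms. So $\dim\operatorname{gr}^W_{2N}H^N\le\dim F^NH^N$. Integration over a small torus around an $N$-fold crossing of a normal crossing boundary vanishes on $W_{2N-1}H^N$.

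**(H2) Semisimplicity and the fixed part [17, 18].** The local system of a pure variation is semisimple, and its isotypic components are subvariations. For variations $\mathcal A,\mathcal V$, the space of maps of local systems $\operatorname{Hom}(\mathcal A,\mathcal V)$ has a mixed Hodge structure. The evaluation map $\operatorname{Hom}(\mathcal A,\mathcal V)\otimes\mathcal A\to\mathcal V$ is a morphism of variations.

**(H3) Limits [18–20].** Let $\Psi(\mathcal A)$ be the generalized $1$-eigenspace of the monodromy at $0$. It has a limit mixed Hodge structure, and $\Psi$ is exact. If $F^p\mathcal A=0$, then $F^p\Psi(\mathcal A)=0$. If $\mathcal A$ is pure of weight $w$, a unipotent Jordan block of size $b$ contributes the weights $w-b+1,w-b+3,\dots,w+b-1$.

Let $L\subset X^\circ$ be the preimage of a small punctured disc about $0$. The group $H^N(L)$ has a mixed Hodge structure for which restriction from $H^N(X^\circ)$ and the Wang injection

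$$
\iota:\operatorname{coker}\big(\Psi(\mathcal H)\to\Psi(\mathcal H)(-1)\big)\hookrightarrow H^N(L)
$$

are morphisms. The map inside the cokernel is the logarithm of monodromy.

**(H4) Local invariant cycles [21, §6.2].** Let $Y$ be a smooth variety projective over a smooth curve. Over a small disc in the curve, every monodromy-invariant cohomology class of a nearby fibre extends to the preimage of the disc.

### 2.3 A distinguished irreducible local system

The fibres $X_z^\circ$ have dimension $N-1$, so $F^N\mathcal H=0$. For every subquotient $\mathcal A$ of $\mathcal H$, the weights of $\Psi(\mathcal A)$ are therefore at most $2N-2$. Define

$$
h(\mathcal A)=\dim\operatorname{gr}^W_{2N-2}\Psi(\mathcal A).
$$

This number is additive in short exact sequences.

**Lemma 2.2.** *We have $h(\mathcal H)=1$. The functional $\tau$ vanishes on every subvariation $\mathcal A\subset\mathcal H$ with $h(\mathcal A)=0$.*

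*Proof.* We first show that the image of $H^N(X^\circ)\to H^N(L)$ contains $\operatorname{im}\iota$.

Let $\mathcal F=R^{N-1}\mu_*\mathbb Q_{X^\circ}$, a constructible sheaf on $\mathbb C^*$. Let $j:\mathbb C^*\to\mathbb C$ be the inclusion, and let $\Delta^*$ be the small punctured disc. There is an exact sequence

$$
H^1(\mathbb C^*,\mathcal F)\longrightarrow H^1(\Delta^*,\mathcal F)\longrightarrow H^2(\mathbb C,j_!\mathcal F).
$$

The last group is zero by Artin vanishing on an affine curve. The Leray spectral sequences over $\mathbb C^*$ and $\Delta^*$ have only columns $0$ and $1$. They embed the first two groups compatibly into $H^N(X^\circ)$ and $H^N(L)$, and the second embedding is $\iota$. This proves the claim.

Thus $\operatorname{im}\iota$ is a subquotient of $H^N(X^\circ)$. Its graded piece of weight $2N$ has dimension $h(\mathcal H)$, since $\Psi(\mathcal H)$ has no weight $2N$. Lemma 2.1 and (H1) give $h(\mathcal H)\le1$.

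Over a small circle, the cycles $\tau_z$ sweep out a torus $\mathbb T\subset L$. It surrounds the origin of $\mathbb C^N$, where $P\ne0$ and the coordinate hyperplanes cross normally. Apply (H1) to the open subset $\mathbb G\setminus Z$ of $X^\circ$. It shows that integration over $\mathbb T$ vanishes on $W_{2N-1}H^N(X^\circ)$.

Morphisms of mixed Hodge structures are strict, so this integration also vanishes on $W_{2N-1}\operatorname{im}\iota$. On $\operatorname{im}\iota$ it is the functional induced by $\tau$, up to a nonzero constant. Hence $\tau$ vanishes on $W_{2N-3}\Psi(\mathcal H)$. Being invariant around $0$, it also vanishes on all other generalized eigenspaces of the monodromy.

Therefore $\tau$ vanishes on any subvariation with $h=0$. Since $\tau\ne0$, we get $h(\mathcal H)=1$. ∎

A sum of subvariations with $h=0$ again has $h=0$. Let $\mathcal H_0$ be the largest one, and put $\mathcal V=\mathcal H/\mathcal H_0$. The functional $\tau$ descends to $\mathcal V$, and every nonzero subvariation of $\mathcal V$ has $h=1$.

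**Lemma 2.3.** *The complex local system $\mathcal V_{\mathbb C}$ has exactly one irreducible local subsystem $\mathcal S$.*

*Proof.* Let $w$ be the lowest weight of $\mathcal V$, and put $b=2N-1-w$. Call a local system *large* if its monodromy at $0$ has a unipotent Jordan block of size $b$.

The pure subvariation $W_w\mathcal V$ has $h=1$. By (H3), it has exactly one unipotent block of size $b$ and none of greater size. Graded pieces of higher weight have only smaller unipotent blocks, since their limit weights are at most $2N-2$. All graded pieces are semisimple. Hence exactly one composition factor of $\mathcal V_{\mathbb C}$, counted with multiplicity, is large.

Let $\mathcal E\subset\mathcal V$ be an irreducible rational local subsystem. It occurs in some graded piece of $\mathcal V$. Let $\mathcal A$ be its isotypic component in that piece. By (H2), the image $\mathcal I$ of

$$
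\operatorname{Hom}(\mathcal A,\mathcal V)\otimes\mathcal A\longrightarrow\mathcal V
$$

is a nonzero subvariation. As a local system, $\mathcal I$ is a direct sum of copies of $\mathcal E$.

The subvariations $\mathcal I$ and $W_w\mathcal V$ intersect, since otherwise their sum would have $h=2$. The intersection is pure of weight $w$ and has $h=1$. So $\mathcal E$ is large.

The irreducible summands of $\mathcal E_{\mathbb C}$ are Galois conjugate, so they have the same unipotent Jordan blocks and are all large. Therefore $\mathcal E_{\mathbb C}$ is irreducible. Two different choices of $\mathcal E$ would give two large composition factors, so $\mathcal E$ is unique.

In characteristic zero, the maximal semisimple subrepresentation commutes with extension of scalars. The lemma follows with $\mathcal S=\mathcal E_{\mathbb C}$. ∎

Consequently, every nonzero local subsystem of $\mathcal V_{\mathbb C}$ contains $\mathcal S$, and every semisimple one is contained in $\mathcal S$.

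### 2.4 A local linking number

**Lemma 2.4.** *Let $d\ge2$. Let $q$ be holomorphic near $0\in\mathbb C^d$, with $q(0)=0$ and an isolated critical point at $0$. Suppose that $\operatorname{Re}q\ge0$ on $\mathbb R^d$ near $0$. For a small ball $\mathbb B$ and sufficiently small $\varepsilon>0$, the Milnor fibre $\mathbb B\cap q^{-1}(-\varepsilon)$ contains a $(d-1)$-cycle whose linking number with $\mathbb R^d$ is $\pm1$.*

*Proof.* First suppose that the quadratic part $q_2$ has positive definite real part on $\mathbb R^d$. Such quadratic forms are nondegenerate and form a convex set.

The Morse lemma gives a chart $\phi$ with $q(\phi(u))=-\sum u_i^2$. Consider the sphere $\phi(\sqrt\varepsilon S^{d-1})$. After dilation by $\varepsilon^{-1/2}$, it tends to $\Phi(S^{d-1})$, where $\Phi=d\phi(0)$. On this limit $q_2=-1$, so it avoids $\mathbb R^d$.

Deform $q_2$ linearly to $\sum y_i^2$, carrying $\Phi$ along so that $q_2(\Phi u)=-\sum u_i^2$. Then deform $\Phi$ within its $O(d,\mathbb C)$-coset to $i$ times a real orthogonal matrix. The spheres avoid $\mathbb R^d$ throughout. The final one is the unit sphere of $i\mathbb R^d$, which has linking number $\pm1$.

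In general, fix $\mathbb B$ and $\varepsilon$ as in Milnor's fibration theorem [22], and put $q_\alpha=q+\alpha\sum y_i^2$. For small $\alpha>0$, the fibres of $q_\alpha$ over $|w|\le\varepsilon$ are still transverse to $\partial\mathbb B$. The first case gives a cycle of linking number $\pm1$ in a fibre of $q_\alpha$ over a very small negative number.

Transport this cycle to $-\varepsilon$ along a path in the half-disc $\operatorname{Re}w<0$ that avoids the finitely many critical values. Then let $\alpha$ decrease to zero, which is an isotopy of the fibre over $-\varepsilon$. None of the fibres used meets $\mathbb R^d$, so the linking number is unchanged. ∎

Introduce coordinates near $t^*$ by

$$
t_j=t_j^*\exp\big(w/|\gamma|+iy_j\big),\qquad \gamma\cdot y=0,
$$

and identify $\gamma^\perp$ with $\mathbb R^{N-1}$. Then $\mu=z^*e^w$.

By hypotheses 2 and 3, $Z$ is locally a graph $w=q(y)$, where $q$ has an isolated critical point at $0$. Hypothesis 1 gives $\operatorname{Re}q(y)\ge0$ for real $y$. In the fibre over $z_0=z^*e^{-\varepsilon}$, the cycle $\tau_{z_0}$ is locally the set of real $y$.

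Lemma 2.4 therefore gives an $(N-2)$-cycle $\delta\subset Z_{z_0}$ with two properties:

- It bounds a chain in $X_{z_0}$ whose intersection number with $\tau_{z_0}$ is $\pm1$.
- It bounds in the smooth part of $Z$ over the disc $|w|\le\varepsilon$, because the Milnor tube $\mathbb B\cap\{|q|\le\varepsilon\}$ is contractible.

### 2.5 Completion of the proof

Take $z_0$ as base point, with $\varepsilon$ small. Let $T$ be the monodromy around $z^*$.

**Lemma 2.5.** *There is $v\in\mathcal S_{z_0}$ with $\tau((T-1)v)\ne0$.*

*Proof.* Duality identifies $H^{N-1}(X_z^\circ)$ with $H_{N-1}(X_z,\bar Z_z)$. This gives an exact sequence of local systems

$$
H^{N-1}(X_z)\longrightarrow H^{N-1}(X_z^\circ)\longrightarrow H_{N-2}(\bar Z_z)\longrightarrow H_{N-2}(X_z).
$$

The first term is pure of weight $N-1<2N-2$ and has finite monodromy. Its image thus lies in $\mathcal H_0$. We obtain a map of local systems

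$$
\chi:\ker\big(H_{N-2}(\bar Z_z)\to H_{N-2}(X_z)\big)\longrightarrow\mathcal V,
$$

which sends a cycle to the class of a chain that it bounds. The first property of $\delta$ says that $\tau(\chi\delta)=\pm1$.

Let $\pi:Y\to\bar Z$ be a projective resolution that is an isomorphism over the smooth locus. Discard any components on which $\mu$ is constant. We regard $\delta$ as a cycle in $Y_{z_0}$.

By (H4) and the second property of $\delta$, every $T$-invariant class in $H^{N-2}(Y_{z_0})$ vanishes on $\delta$. By duality,

$$
\delta=(T-1)c\qquad\text{for some }c\in H_{N-2}(Y_{z_0}).
$$

The local system $H_{N-2}(Y_z)$ is semisimple by (H2). Its subsystem

$$
\mathcal K=\ker\big(H_{N-2}(Y_z)\to H_{N-2}(X_z)\big)
$$

is therefore a direct summand. It contains $\delta$, so after projecting we may assume that $c\in\mathcal K_{z_0}$.

The image $\chi\pi_*\mathcal K$ is semisimple, so it lies in $\mathcal S$. The vector $v=\chi\pi_*c$ satisfies $\tau((T-1)v)=\tau(\chi\delta)=\pm1$. ∎

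*Proof of Theorem 1.* The classes $[\omega_z]$ form a holomorphic section of $\mathcal H\otimes\mathcal O_S$. Consider the classes in $H_{N-1}(X_{z_0}^\circ;\mathbb C)$ whose flat transports pair to zero with $[\omega_z]$ for all $z$ near $z_0$. By analytic continuation, they form a subspace stable under $\pi_1(S,z_0)$. Let $\mathcal H_\omega\subset\mathcal H_{\mathbb C}$ be its annihilator.

By (7) and $D(0)=1$, the functional $\tau$ is nonzero on $\mathcal H_\omega$. So $\mathcal H_\omega$ has nonzero image in $\mathcal V_{\mathbb C}$. By Lemma 2.3, this image contains $\mathcal S$.

Suppose that $D$ extends holomorphically to a neighbourhood of $z^*$. Then the period (7) is unchanged by continuation around $z^*$. Equivalently, $\tau\circ(T-1)$ vanishes on $\mathcal H_\omega$. It therefore vanishes on $\mathcal S$, contradicting Lemma 2.5. ∎

## 3 Proofs of the Results on Fusion Diagrams

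We return to the polynomial $P$ of Lemma 1.1, with $N=|E|\ge3$. Let $p$ be a configuration with strictly admissible lengths $\gamma$, and put $t^*=t(p)$. By (3) and Lemma 1.2, hypotheses 1 and 2 of Theorem 1 hold, and $t^*$ is a critical point of $t^\gamma$ on $Z$.

### 3.1 Isolation of the critical point

**Lemma 3.1.** *If $p$ is rigid, the critical point $t^*$ is isolated.*

*Proof.* Near $t^*$, consider the holomorphic map

$$
g:Z\longrightarrow\mathbb{CP}^{N-1},\qquad t\longmapsto[t_e\,\partial P/\partial t_e]_{e\in E}.
$$

The critical points of $t^\gamma$ form the fibre $g^{-1}([\gamma])$.

For configurations $p'$ near $p$, the normalized spinors can be chosen smoothly. Lemma 1.2 gives $g(t(p'))=[\ell(p')]$. By rigidity, the image of $dg$ at $t^*$ contains the tangent space of $\mathbb{RP}^{N-1}$. Since $dg$ is complex linear, it is surjective. The source and target have equal dimension, so $g$ is locally invertible. ∎

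The next lemma is a version, for arbitrary trivalent graphs, of the zero-sum cycle theorem for flexible polyhedra [23]. The use of valuations for such questions goes back to [24].

**Lemma 3.2.** *If $\gamma$ has no balanced cut, the critical point $t^*$ is isolated.*

*Proof.* Otherwise the critical locus contains an irreducible algebraic curve through $t^*$. Let $K$ be its function field. Keep $A$ fixed and put $x_e=t_e/r_e\in K^*$.

Over $K$, the matrix $A+B$ has corank two, since its corank is positive, even, and at most the corank at $t^*$. Let $\xi_h\in K^2$ and $\eta=A\xi$ be as in Lemma 1.2(ii). By criticality and (6), we can rescale one kernel vector so that $[\xi_h,\eta_h]=\gamma_h$ for every $h$.

At a vertex these equations read $\sum_{h'}A_{hh'}[\xi_h,\xi_{h'}]=\gamma_h$. Their unique solution is $A_{hh'}[\xi_h,\xi_{h'}]=a_{hh'}$. Thus all brackets between distinct spinors at a vertex are nonzero constants.

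Some $x_e$ is nonconstant. Choose a discrete valuation of $K$, trivial on $\mathbb C$, for which it is not a unit. Let $\mathcal O$ be the valuation ring and $\mathfrak m$ its maximal ideal. The spinors at $v$ span a lattice $\Lambda_v\subset K^2$ of unit determinant. For each $h\in v$, the pair $(\xi_h,\eta_h)$ is a basis of $\Lambda_v$. If $e$ runs from $v$ to $v'$, then (6) gives

$$
\Lambda_{v'}=\mathcal O\,x_e^{-1}\xi_{e^-}+\mathcal O\,x_e\eta_{e^-}.
$$

View these lattices as vertices of the Bruhat–Tits tree [25]. They are not all equal. The neighbours of $\Lambda_v$ in the tree correspond to lines in $\Lambda_v/\mathfrak m\Lambda_v$. Suppose that the edge containing $h\in v$ leads to a different lattice. The displayed formula, or its analogue from the head, shows that the first step towards that lattice is the line spanned by $\xi_h$ or by $\eta_h$.

Choose a leaf $\Lambda$ of the finite subtree spanned by the lattices, and put $Q=\{v:\Lambda_v=\Lambda\}$. This is a nonempty proper set of vertices. All edges leaving $Q$ determine the same first step, and hence the same line in $\Lambda/\mathfrak m\Lambda$.

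Define endomorphisms of $K^2$ by

$$
G_h(y)=[\xi_h,y]\eta_h+[\eta_h,y]\xi_h.
$$

The vectors $\xi_h$ and $\eta_h$ are eigenvectors with eigenvalues $-\gamma_h$ and $\gamma_h$. Antisymmetry of $A$ gives $\sum_{h\in v}G_h=0$, and (6) gives $G_{e^+}=-G_{e^-}$.

Summing over $v\in Q$, we find that the $G_h$ on half-edges leaving $Q$ add up to zero. Each preserves $\Lambda$ and acts on the common line by $\pm\gamma_h$. The cut is therefore balanced, a contradiction. ∎

### 3.2 Proof of Theorem 2

Seymour's theorem on sums of circuits [26] describes the cone spanned by the cycles of a graph. It consists of the nonnegative edge weights for which no edge of a cut outweighs all other edges of that cut together. The lengths of any configuration satisfy these inequalities, because the vectors leaving a vertex set sum to zero.

Under (a), the lengths of configurations fill a neighbourhood of $\gamma$. Under (b), all the inequalities are strict at $\gamma$. In both cases, $\gamma$ is interior to the cone of exponents of $P$. By Lemmas 3.1 and 3.2, Theorem 1 applies with $k=2$. Therefore

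$$
D(z)=\sum_n\langle\Gamma,n\gamma\rangle z^n
$$

has radius of convergence $R$ and is singular at $R\lambda(p)$. Its coefficients are real, so it is also singular at $R\overline{\lambda(p)}$.

The series $D$ is a $G$-function, so its singularities are regular with rational exponents [6, Section 3]. By singularity analysis [27, Chapters VI–VII], each singular point $z^*$ on the circle of convergence contributes $(z^*)^{-n}$ times a nonzero series to the coefficients. The leading term of this series comes from the first non-holomorphic term of the local expansion. By (4), $\lambda(p)$ and $\overline{\lambda(p)}$ are growth rates of $U(n\gamma)$.

The largest terms of (1) have the form

$$
n^\alpha(\log n)^\beta\sum_{i=1}^d c_i\lambda_i^n,
$$

with $c_i\ne0$ and distinct $\lambda_i$ of modulus one. The Vandermonde matrix of the $\lambda_i$ is invertible. So among any $d$ consecutive integers, there is one for which the modulus of the sum exceeds a fixed positive constant. This proves the lower bound.

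For the converse, $D$ converges in $|z|<R$ by (3). Let $|z^*|=R$. If $P$ has no zero with $|t_e|=r_e$ and $t^\gamma=z^*$, the average defining $D$ in (7) continues holomorphically across $z^*$. By Lemma 1.2(iii), every singularity on $|z|=R$ is therefore $R\lambda(p')$ for some configuration $p'$.

Conjugating all spinors gives a configuration with the conjugate phase. Hence every growth rate of modulus one is a phase. If there is no configuration, the radius of convergence exceeds $R$, and (4) gives exponential decay. ∎

### 3.3 Proof of Theorem 3 and Corollary 4

Orient the boundary of each triangular face counterclockwise, as seen from outside. The side vectors form a configuration $p$ on $\Gamma$. Configurations on $\Gamma$ correspond to placements of the polyhedron's vertices modulo translation. Dehn's theorem [28] states that a convex polyhedron with triangular faces is infinitesimally rigid, so $p$ is rigid.

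By Theorem 2, it remains to match the sign convention of [6] and to show that $\lambda(p)=e^{iM}$.

**The sign convention.** Use counterclockwise cyclic orders. Orient the edges of $\Gamma$ so that every face has an odd number of counterclockwise edges. This can be arranged for all faces but one along a spanning tree of the dual graph. The last face then complies, because the numbers of edges and faces have the same parity.

The resulting orientation of $\Gamma^\triangle$ also has an odd number of counterclockwise edges on each face. Indeed, the sides of each small triangle run counterclockwise around that triangle and clockwise around the neighbouring faces. By Kasteleyn's theorem [29], all terms of the Pfaffian have the same sign. Thus $P=\sum_C\prod_{e\in C}t_e$.

Westbury's theorem [10; 6, Corollary 2.11] says that the standard evaluations of [6] have generating function $P^{-2}$ for exactly this polynomial. So our evaluation agrees with theirs.

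**The phase at one edge.** Put $u(\beta)=i(\cos\frac\beta2,\sin\frac\beta2)$. This spinor represents the unit vector at angle $\beta$ in the oriented $(z,x)$-plane. It satisfies

$$
[u(\beta),u(\beta')]=\sin\tfrac{\beta-\beta'}2,\qquad
Ju(\beta)=-u(\beta+\pi),\qquad
u(\beta+2\pi)=-u(\beta).
$$

For a counterclockwise triangle in this plane, the three cyclic brackets have positive product. Its normalized spinors are therefore $\pm\sqrt{\ell_h}\,u(\beta_h)$. When two adjacent triangles have the same normal, (5) gives $x_e=\pm1$.

Rotating the head triangle through $\theta_e$ about $p_{e^-}$ multiplies $\xi_{e^+}$ by $e^{i\theta_e/2}$. Hence

$$
x_e=\varsigma_e e^{i\theta_e/2},\qquad \varsigma_e\in\{\pm1\}.
$$

For the convex polyhedron, we take $\theta_e$ to be the exterior dihedral angle.

**The signs around a face.** A face of $\Gamma$ corresponds to a vertex $O$ of the polyhedron. The product of the $\varsigma_e$ around it depends continuously on the triangles incident to $O$, and it does not depend on the choices of spinor signs.

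Choose a direction interior to the tangent cone at $O$, and shrink the coordinate in that direction to zero. This flattens the triangles to a planar star without degenerating them. The angles $\theta_e$ stay in $(-\pi,\pi)$ and tend to zero. It therefore suffices to compute $\prod x_e$ for a planar star.

Let its rays have angles $\varphi_1<\dots<\varphi_d<\varphi_{d+1}=\varphi_1+2\pi$. In triangle $i$, the sides leaving and entering $O$ have normalized spinors $u(\varphi_i)$ and $u(\varphi_{i+1}+\pi)$, up to positive factors. Moreover,

$$
Ju(\varphi_{i+1}+\pi)=u(\varphi_{i+1}).
$$

If the edge from triangle $i$ to the next is oriented counterclockwise, (5) gives $x_e=-1$ for $i<d$ and $x_e=1$ for $i=d$. Reversing an edge negates $x_e$. So the product is $(-1)^{1+c}$, where $c$ is the number of counterclockwise edges. Since $c$ is odd, the product is $1$.

The edges with odd $\gamma_e$ form an even subgraph, which is a sum of face boundaries modulo two. Hence $\prod_e\varsigma_e^{\gamma_e}=1$, and

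$$
\lambda(p)=\exp\Big(\frac i2\sum_e\gamma_e\theta_e\Big)=e^{iM}.
$$

This proves Theorem 3. ∎

For Corollary 4, double the unit vectors and apply Theorem 2(a) with $\gamma\equiv2$. The growth rates then have modulus one, so $\limsup_n|U(n\gamma)|^{1/n}=1$. The stated examples are rigid by Dehn's theorem. ∎
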